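# Quasi-Polynomial Exact Algorithms and Logarithmic Additive Error for Dense k-Restricted Forest Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $0<\epsilon<1$ and let $b=1/(1-\epsilon)$. We show that the $\epsilon$-Dense k-Steiner Forest Problem with $n$ vertices and terminal set $S$ can be solved exactly in time $n^{\log_b(|S|/k)+O(1/\epsilon)}$, and within additive error $\log_b(|S|/k)$ in polynomial time. Unless FPT = W[2], this error cannot be reduced by any constant factor, and there is no FPTAS. In particular, the $\epsilon$-Dense Steiner Tree Problem is not NP-hard unless NP has quasi-polynomial time algorithms, and it is not in P unless FPT = W[2]. For the non-disjoint $\epsilon$-Dense k-Tree Cover Problem we obtain additive error $\log_b(OPT+1)+O(1/\epsilon^2)$ for all $k$.

## 1 Introduction

In the k-Steiner Forest Problem [R94] we are given a graph $G=(V,E)$, terminals $S\subseteq V$ and a number $1\le k\le |S|$. We look for a cheapest forest that contains $S$ and has at most $k$ components. The case $k=1$ is the Steiner Tree Problem. In the k-Tree Cover Problem [EGKRS04] the terminals are covered by at most $k$ trees, and the cost of the most expensive tree is minimized. Throughout this paper $G$ is connected, all edges have cost 1, $n=|V|$, and $W:=V\setminus S$ is nonempty. An instance is *$\epsilon$-dense* if every terminal has at least $\epsilon|W|$ neighbours in $W$.

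Karpinski and Zelikovsky [KZ98] introduced this notion and gave a PTAS for the $\epsilon$-Dense Steiner Tree Problem, which Hauptmann [H07] made efficient. Cardinal, Karpinski, Schmied and Viehmann [CKSV10] achieve ratio $1+\delta$ in time $2^{O(1/(\epsilon\delta))}n^{O(1)}$. Hauptmann, Kühl, Schmied and Viehmann [HKSV08] gave a PTAS for the $\epsilon$-Dense k-Steiner Forest Problem, and schemes for the dense k-Tree Cover Problem in certain ranges of $k$. These schemes yield no quasi-polynomial bound for finding an optimum. Whether the dense Steiner Tree Problem is NP-hard is stated as an open question by Karpinski, Lewandowski, Meesum and Mnich [KLMM20].

In this paper we replace the PTAS of [HKSV08, Theorem 2.1] by a trade-off between time and *additive* error that reaches down to error zero. Put
$$\psi:=\frac1\epsilon,\qquad b:=\frac{1}{1-\epsilon},\qquad \Lambda:=\log_b\frac{|S|}{k}.$$
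For every integer $a\ge0$ we compute a k-Steiner forest of cost at most $OPT+a$ in time
$$n^{\max\{0,\,\Lambda-a\}+O(\psi)}.$$
For fixed $\epsilon$, error $\Lambda$ is thus achievable in polynomial time and error zero in time $n^{O(\log n)}$. The second bound answers the question above in the negative, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.

We complement both ends of the trade-off by lower bounds. For every $\gamma>0$, error $(1-\gamma)\Lambda$ in polynomial time would imply FPT = W[2]. An exact algorithm with running time $2^{(\log n)^{2-\gamma}}$ would refute the Satisfiability Hypothesis. Table 1 lists our results for fixed $\epsilon$. We do not treat the geometric problems of [HKSV08].

| $\epsilon$-Dense problem | [HKSV08] | This paper | Lower bound |
|---|---|---|---|
| k-Steiner Forest, polynomial time | PTAS | $OPT+\Lambda$ | no $OPT+(1-\gamma)\Lambda$ and no FPTAS, unless FPT = W[2] |
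| k-Steiner Forest, exact | polynomial for $k=\vert S\vert-O(1)$ | time $n^{\Lambda+O(\psi)}$, polynomial for $k\in\Omega(\vert S\vert)$ | W[2]-hard with parameter $\lceil\vert S\vert/k\rceil$ |
| k-Tree Cover | PTAS for $k\in\omega(\log\vert S\vert)\cap o(\vert S\vert)$ | $OPT+\log_b(OPT+1)+O(\psi^2)$ for all $k$; PTAS for $k\in o(\vert S\vert)$ | no PTAS for $k\in\Theta(\vert S\vert)$, unless P = NP |
| disjoint k-Tree Cover, $\vert W\vert\in\Omega(\vert S\vert)$ | PTAS for $k\in\omega(\sqrt{\vert S\vert})\cap o(\vert S\vert)$ | ratio $1+o(1)$ for $k\in\omega(1)\cap o(\vert S\vert)$ | as in the previous row |

Table 1: Earlier and new bounds.

Our greedy phase is the star contraction of [KZ98], [H07] and [CKSV10]. An additive error of logarithmic order for Steiner trees is implicit in that method; see also [H13]. What we add here is the dependence on $k$ and the proof that the leading constant is optimal. It was also observed in [KZ98] that dense *Set Cover* has optimum solutions of logarithmic size, so that exhaustive search takes quasi-polynomial time. An optimum dense Steiner tree may contain many more non-terminals. We show by an exchange argument that only logarithmically many of them are adjacent to terminals, and the others can be found by dynamic programming. Our lower bounds combine the parameterized hardness of Set Cover, due to Lin, Ren, Sun and Wang [LRSW22], with a padding construction in the spirit of Megiddo and Vishkin [MV88].

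Section 2 contains the algorithm for the k-Steiner Forest Problem, and Section 3 the lower bounds. Section 4 treats both versions of the k-Tree Cover Problem. We take $\epsilon\in(0,1)$ to be rational. Constants in $O(\cdot)$ are absolute unless we say otherwise. We often use that $\log_b x\le\psi\ln x$ for $x\geq 1$.

## 2 The $\epsilon$-Dense k-Steiner Forest Problem

We first turn the problem into a choice of non-terminals. Call $X\subseteq W$ *feasible* if at most $k$ components of $G[S\cup X]$ contain terminals. Supersets of feasible sets are feasible. Let $x^*$ be the minimum size of a feasible set.

**Lemma 2.1.** *We have $OPT=|S|-k+x^*$. A feasible set $X$ yields in polynomial time a solution of cost at most $|S|-k+|X|$. Conversely, the non-terminals of an optimum forest form a minimum feasible set.*

*Proof.* If a forest contains $S$, has at most $k$ components and has non-terminal set $X$, then $X$ is feasible and the forest has at least $|S|+|X|-k$ edges. Given a feasible $X$, discard the components of $G[S\cup X]$ without terminals and take a spanning forest of the rest. Delete edges until there are exactly $k$ components. At most $|S|+|X|-k$ edges remain. ∎

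This lemma uses neither density nor connectivity of $G$. Since $|S|\le k(|S|-k+1)$, it gives
$$\Lambda\le\log_b(|S|-k+1)\le\log_b(OPT+1).\tag{1}$$

In Subsection 2.1 we analyse the greedy phase. In Subsection 2.2 we use it to bound the part of an optimum solution that lies next to the terminals. Subsection 2.3 gives the algorithm.

### 2.1 The Greedy Phase

We state the greedy phase for an arbitrary nonempty set $A\subseteq S$, as this will be needed in Section 4. A vertex $w\in W$ *sees* a component of $G[A\cup D]$ if it is adjacent to a terminal of that component.

> **Algorithm Greedy$(A,k)$**
> Input: $A\subseteq S$ and $1\le k\le|A|$
>
> $D:=\emptyset$
> **While** $G[A\cup D]$ has more than $k$ components and some $w\in W\setminus D$ sees at least two of them
> &emsp; add to $D$ a vertex of $W\setminus D$ that sees the most components
> **Return** $D$

At all times, every component of $G[A\cup D]$ contains a terminal.

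**Lemma 2.2.** *The returned set satisfies $|D|\le\lceil\log_b(|A|/k)\rceil+\psi$, and $G[A\cup D]$ has at most $\max\{k,\psi\}$ components.*

*Proof.* Let $c$ be the current number of components, and choose one terminal in each. By density, some $w\in W$ is adjacent to at least $\epsilon c$ of the chosen terminals. A vertex of $D$ sees only one component. So if $c>\psi$, then $w\notin D$ and $w$ sees at least two components. This proves the second claim.

After a pick, the new number $c'$ of components satisfies $c'\le c-1$ and $c'\le c-\epsilon c+1$. The second inequality was just shown for $c>\psi$, and for $c\le\psi$ it follows from the first. It is equivalent to
$$c'-\psi\le(1-\epsilon)(c-\psi).$$
Hence after $i$ picks there are at most $\psi+b^{-i}|A|$ components. For $i=\lceil\log_b(|A|/k)\rceil$ this is at most $\psi+k$, so at most $\psi$ further picks are made. ∎

### 2.2 The Structure of Optimum Solutions

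Let $N(S)$ be the set of non-terminals that have a terminal neighbour. We need a simple count.

**Lemma 2.3.** *Suppose a forest has $q\ge1$ marked nodes, and every unmarked node has degree at least 2. Then the degrees of the marked nodes sum to at most $2q-2$.*

*Proof.* With $m$ unmarked nodes, the total degree is at most $2(q+m-1)$. The unmarked nodes contribute at least $2m$. ∎

**Lemma 2.4.** *Let $D=\mathrm{Greedy}(S,k)$ and $D_0\subseteq D$. Let $X$ be a smallest feasible set containing $D_0$. Then*
$$|X|\le x^*+|D_0|\qquad\text{and}\qquad |(X\setminus D_0)\cap N(S)|\le|D\setminus D_0|+2\psi .$$

*Proof.* For the first bound, add $D_0$ to a minimum feasible set.

The set $D\cup X$ is feasible. Let $Z\subseteq X\setminus D$ be inclusion-minimal such that $D\cup Z$ is feasible. As $D\cup Z$ contains $D_0$, we have $|X|\le|D|+|Z|$. Therefore
$$|X\setminus(D_0\cup Z)|=|X|-|D_0|-|Z|\le|D\setminus D_0|,$$
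and it remains to show $|Z\cap N(S)|\le2\psi$.

We may assume $Z\ne\emptyset$. Then $D$ is not feasible, so by Lemma 2.2 the graph $G[S\cup D]$ has $q\le\psi$ components. In $G[S\cup D\cup Z]$, contract each of them into a marked node. For each $z\in Z\cap N(S)$ choose one edge from $z$ to a marked node. The chosen edges form disjoint stars. Extend them to a maximal spanning forest $F$ of the contracted graph.

If some $z\in Z$ had degree at most 1 in $F$, then $F-z$ would connect the same pairs of marked nodes as $F$. This contradicts the minimality of $Z$. So Lemma 2.3 applies, and $F$ has at most $2q-2$ edges at marked nodes. The $|Z\cap N(S)|$ chosen edges are among them. ∎

### 2.3 The Algorithm

The lemma allows us to guess the part of the solution that lies in $N(S)$. The rest is computed by the following lemma. It uses the exact algorithm of [HKSV08, Lemma 2.1], an extension of [DW71], which finds an optimum k-Steiner forest for $t$ terminals in time $3^tn^{O(1)}$.

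**Lemma 2.5.** *Given $P\subseteq N(S)$, one can find in time $3^{|P|}n^{O(1)}$ a smallest $Z\subseteq W\setminus N(S)$ such that $P\cup Z$ is feasible, or decide that there is none.*

*Proof.* Every component of $G[S\cup P]$ contains a terminal. Suppose $c_0$ of these components avoid $P$ and $c_1\le|P|$ of them meet $P$. Those of the first kind consist of terminals only. They have no neighbour in $W\setminus N(S)$, so they remain components whichever $Z$ is chosen.

If $c_0+c_1\le k$, take $Z=\emptyset$. Otherwise, if $c_0\ge k$, no $Z$ exists. In the remaining case $1\le k-c_0<c_1$. Delete the $c_0$ components of the first kind and the vertices of $N(S)\setminus P$. Contract each of the other $c_1$ components into a terminal. Then $P\cup Z$ is feasible exactly if $Z$ is feasible in the new instance with parameter $k-c_0$. By Lemma 2.1, the exact algorithm finds a smallest such $Z$ if there is one. ∎

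> **Algorithm Additive-Forest**
> Input: an $\epsilon$-dense instance $(G,S,k)$ and an integer $a\ge0$
>
> Phase 1: Greedy Picks
> &emsp; $D:=\mathrm{Greedy}(S,k)$
> &emsp; $D_0:=$ the first $\min\{a,|D|\}$ picks
> Phase 2: Guess and Complete
> &emsp; **For** each $Y\subseteq N(S)\setminus D_0$ with $|Y|\le|D\setminus D_0|+2\psi$
> &emsp;&emsp; apply Lemma 2.5 to $P=D_0\cup Y$, and record $P\cup Z$ if $Z$ exists
> **Return** the forest that Lemma 2.1 builds from a smallest recorded set

**Analysis.** Let $X$ be as in Lemma 2.4. The algorithm tries $Y=(X\setminus D_0)\cap N(S)$, and for this choice $X\setminus N(S)$ is a valid completion. So it records a feasible set of size at most $|X|\le x^*+a$.

By Lemma 2.2, every set $Y$ that is tried has at most $\max\{0,\Lambda-a\}+3\psi+1$ elements. As $|W|<n$, there are at most $n^{\max\{0,\Lambda-a\}+3\psi+1}$ such sets. Moreover $|P|\le|D|+2\psi\le\psi\ln n+3\psi+1$, so each completion takes time $n^{O(\psi)}$. This proves our main result.

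**Theorem 2.1.** *For every $\epsilon$-dense instance of the k-Steiner Forest Problem and every integer $a\ge0$, Algorithm Additive-Forest returns a solution of cost at most $OPT+a$ in time $n^{\max\{0,\Lambda-a\}+O(1/\epsilon)}$.*

**Corollary 2.1.** *For the $\epsilon$-Dense k-Steiner Forest Problem one can compute*

1. *an optimum solution in time $n^{\Lambda+O(\psi)}$;*
2. *a solution of cost at most $OPT+\Lambda\le OPT+\log_b(OPT+1)$ in time $n^{O(\psi)}$;*
3. *for $0<\delta\le1$, a $(1+\delta)$-approximate solution in time $n^{\log_b(1/\delta)+O(\psi\ln 2\psi)}$.*

*In particular, for fixed $\epsilon$ the problem is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. This includes the case $k=1$.*

*Proof.* For the first two claims take $a=0$ and $a=\lfloor\Lambda\rfloor$, and use (1). For the third take $a=\lfloor\delta(|S|-k)\rfloor\le\delta\cdot OPT$ and put $y=\delta(|S|-k+1)$. Then $a\ge y-2$, so (1) gives
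$$\Lambda-a\le\log_b(1/\delta)+(\log_b y-y)+2\le\log_b(1/\delta)+\psi\ln\psi+2 .$$
The last assertion follows from the first claim. ∎

## 3 Lower Bounds

In this section $\epsilon$ is fixed, and hidden constants may depend on it and on the other fixed parameters. For a set system $(U,\mathcal Q)$, let $\mathrm{cov}(U,\mathcal Q)$ be the least number of members of $\mathcal Q$ that cover $U$. In the Set Cover instances that we reduce from, we may assume that a cover exists and that $|U|\ge2$. Deciding whether $\mathrm{cov}\le t$ is W[2]-complete with parameter $t$. We also use the following gap version.

**Theorem 3.1** ([LRSW22, Theorem 12 and its proof])**.** *For every constant $C$, it is W[2]-hard with parameter $t$ to distinguish $\mathrm{cov}(U,\mathcal Q)\le t$ from $\mathrm{cov}(U,\mathcal Q)>Ct$.*

### 3.1 Making Set Cover Dense

We add dummy vertices that make the instance dense, but are useless unless more than $L$ of them are chosen. To match Theorem 2.1, this may multiply the number of terminals by only about $b^L$.

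Fix an integer $h$, and put $p=\lfloor\epsilon h\rfloor+1$ and $\beta=h/(h-p-1)$. We take $h$ so large that $p<h-1$. Note that $\beta\to b$ as $h\to\infty$. The next lemma is the usual greedy construction of a covering design (cf. [L75]).

**Lemma 3.1.** *For $L\ge1$ one can compute in time $2^{O(L)}$ a family $R$ of subsets of $[hL]$, each of size $pL$, such that $|R|\le2hL\beta^L$ and every set $J\subseteq[hL]$ with $|J|\le L$ is disjoint from some member of $R$.*

*Proof.* It suffices to consider $|J|=L$. The fraction of $pL$-sets that avoid $J$ is
$$\prod_{i=0}^{L-1}\frac{hL-pL-i}{hL-i}\ \ge\ \beta^{-L}.$$
Repeatedly pick a $pL$-set that avoids as many as possible of the sets $J$ not avoided so far. By averaging, each pick handles at least a fraction $\beta^{-L}$ of them. After $\lceil hL\beta^L\rceil$ picks, at most $2^{hL}e^{-hL}<1$ remain. ∎

Let $\theta=\lceil1/(p-\epsilon h)\rceil$. For a set system $(U,\mathcal Q)$ we define the graph $G(U,\mathcal Q,L)$ as follows.

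- The terminals form the independent set $S=U\times R$.
- The non-terminals form a clique $W$. It consists of the members of $\mathcal Q$ and, for each index $i\in[hL]$, of $\theta|\mathcal Q|$ *dummy vertices* of index $i$.
- The terminal $(u,r)$ is adjacent to every $Q\in\mathcal Q$ with $u\in Q$, and to every dummy vertex whose index lies in $r$.

Each terminal has at least $pL\theta|\mathcal Q|\ge\epsilon(hL\theta+1)|\mathcal Q|=\epsilon|W|$ neighbours in $W$. So the instance is $\epsilon$-dense. It can be built in time $2^{O(L)}(|U|+|\mathcal Q|)^{O(1)}$. Say that $X\subseteq W$ *misses* a terminal if the terminal has no neighbour in $X$. The construction has two properties.

(A) For $k<|S|$, a set $X$ is feasible if and only if it misses at most $k-1$ terminals. Indeed, the empty set satisfies neither condition. For $X\neq\emptyset$, the graph $G[S\cup X]$ consists of one component containing $X$, together with the missed terminals as singletons.

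(B) If $|X|\le L$, then there is $r\in R$ such that $X$ misses $(u,r)$ for every $u$ not covered by $X\cap\mathcal Q$. Take a set $r$ that avoids the indices of all dummy vertices in $X$.

**Lemma 3.2.** *Let $k\ge1$. Replace each element of $U$ by $k$ copies lying in the same sets, and apply the construction above. The resulting instance of the k-Steiner Forest Problem satisfies $|S|/k=|U||R|$ and*
$$\min\{\mathrm{cov}(U,\mathcal Q),\,L+1\}\ \le\ x^*\ \le\ \mathrm{cov}(U,\mathcal Q).$$

*Proof.* A cover misses no terminal, so it is feasible. Now let $X$ be feasible with $|X|\le L$. If $X\cap\mathcal Q$ left an element uncovered, then by (B) its copies would give $k$ missed terminals. This contradicts (A). ∎

### 3.2 Additive Approximation

Suppose that a polynomial time algorithm always achieves cost at most $OPT+(1-\gamma)\Lambda+K$, for constants $0<\gamma<1$ and $K$. Choose $h$ and an integer $C$ so large that
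$$\log_b\beta\le1+\frac\gamma4\qquad\text{and}\qquad\frac{1+\log_b2}{C}\le\frac\gamma4 .$$

Let $(U,\mathcal Q,t)$ be an instance of the gap problem of Theorem 3.1, and let $N$ be its size. Take the disjoint union of $j=\lceil(\log_2N)/t\rceil$ copies of $(U,\mathcal Q)$. This multiplies the cover number by $j$. Put $L=Cjt$, so that
$$\log_2N\ \le\ L/C\ \le\ \log_2N+t .$$
Apply Lemma 3.2 to the union, with any fixed $k$. The construction takes time $2^{O(t)}N^{O(1)}$, and
$$\Lambda=\log_b(j|U||R|)\le\frac LC\log_b2+\Bigl(1+\frac\gamma4\Bigr)L+O(\log L).$$

If $\mathrm{cov}(U,\mathcal Q)>Ct$, then $x^*\geq L+1$, so every solution costs more than $|S|-k+L$.

If $\mathrm{cov}(U,\mathcal Q)\le t$, then $x^*\le L/C$. The cost of the returned solution then exceeds $|S|-k$ by at most
$$\frac LC+(1-\gamma)\Lambda+K\ \le\ \frac{1+\log_b2}{C}L+\Bigl(1-\frac{3\gamma}4\Bigr)L+O(\log L)\ \le\ \Bigl(1-\frac\gamma2\Bigr)L+O(\log L).$$
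Since $L\ge\log_2N$, this is at most $L$ once $N$ exceeds a constant. So the algorithm distinguishes the two cases in time $2^{O(t)}N^{O(1)}$, and FPT = W[2].

The value of $\Lambda$ does not depend on $k$. For rational $0<\alpha<1$ we may therefore also take $k=\lceil(j|U||R|)^{\alpha/(1-\alpha)}\rceil$. This increases the size only polynomially and gives $k\in\Theta(|S|^\alpha)$. We have proved:

**Theorem 3.2.** *Fix $\epsilon,\gamma\in(0,1)$. Unless FPT = W[2], no deterministic polynomial time algorithm for the $\epsilon$-Dense k-Steiner Forest Problem guarantees cost $OPT+(1-\gamma)\log_b(|S|/k)+O(1)$. This holds for each fixed $k\ge1$, and for $k\in\Theta(|S|^\alpha)$ with fixed rational $\alpha\in(0,1)$.*

Since $OPT<n$, an FPTAS run with $\delta=1/n$ would return an optimum. Thus neither an exact polynomial time algorithm nor an FPTAS exists unless FPT = W[2].

### 3.3 Exact Solution

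By Corollary 2.1, the problem is polynomial when $|S|/k$ is bounded. We now show that the degree of the polynomial has to grow with this ratio, unless FPT = W[2].

Given $(U,\mathcal Q,t)$, let $R$ be the family of Lemma 3.1 for $L=t$, and put $k=|U||R|+1$. Let $U_0$ be a set of $|U|$ new elements, and define
$$U'=U\cup U_0\cup([t]\times[k]),\qquad \mathcal Q'=\{Q\cup(\{i\}\times[k]) : Q\in\mathcal Q,\ i\in[t]\}.$$
We call $i$ the *colour* of the set $Q\cup(\{i\}\times[k])$. The graph $G(U',\mathcal Q',t)$ has $|S|=(2|U|+tk)|R|$ terminals. So $1<|S|/k\le2+t|R|=2^{O(t)}$. We claim that $x^*\le t$ if and only if $\mathrm{cov}(U,\mathcal Q)\le t$.

Let $Q_1,\dots,Q_t$ cover $U$, with repetitions allowed, and choose $Q_i$ in colour $i$. Exactly the $k-1$ terminals of $U_0\times R$ are missed, so $x^*\le t$ by (A).

Conversely, let $X$ be feasible with $|X|\le t$. If some colour did not occur in $X$, then (B) would give $k$ missed terminals. So $X$ consists of one set of each colour and contains no dummy vertex. It therefore misses the $k-1$ terminals of $U_0\times R$. By (A) it misses no others, so its sets cover $U$. This proves the claim.

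Next we bound the running time from below. The *Satisfiability Hypothesis* goes back to [SH90]. We use the form in [HY26, Hypothesis 1.4]: for no $\gamma>0$ can 3-SAT with $s$ clauses be decided deterministically in time $2^{O(s^{1-\gamma})}$.

Given a formula with $s$ clauses, we use a standard reduction (cf. [PW10]). Split the variables into $t=\lceil\sqrt s\,\rceil$ groups of size $O(\sqrt s)$. Let $U$ consist of the groups and the clauses. For each assignment to a group, let $\mathcal Q$ contain the set consisting of that group and the clauses which the assignment satisfies. A cover by $t$ sets must use exactly one assignment for each group. So such a cover exists if and only if the formula is satisfiable.

Lemma 3.2 with $L=t$ and $k=1$ gives, in time $2^{O(\sqrt s)}$, an $\epsilon$-dense instance with $x^*\le t$ exactly if the formula is satisfiable. On this instance, a running time of $2^{O((\log n)^{2-\gamma})}$ is $2^{O(s^{1-\gamma/2})}$. Altogether we obtain:

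**Theorem 3.3.** *Fix $\epsilon,\gamma\in(0,1)$.*

1. *Computing the optimum of the $\epsilon$-Dense k-Steiner Forest Problem is W[2]-hard with parameter $\lceil|S|/k\rceil$.*
2. *Under the Satisfiability Hypothesis, the $\epsilon$-Dense Steiner Tree Problem has no deterministic exact algorithm with running time $2^{O((\log n)^{2-\gamma})}$.*

## 4 The $\epsilon$-Dense k-Tree Cover Problem

In this section $OPT$ is the least possible cost of the most expensive tree. In the *non-disjoint* version the trees may overlap, and in the *disjoint* version they have no vertex in common. In both versions $OPT\ge|S|/k-1$. The algorithms of [HKSV08] are analysed against this bound alone. For small $k$ it can be far from $OPT$, because a tree may have to contain long paths between different parts of $S$. We first derive an estimate that accounts for these paths.

### 4.1 Non-Disjoint Version

Let $H$ be the graph on $S$ in which two terminals are adjacent if they have a common neighbour in $W$. By density, an independent set of $H$ has at most $\psi$ elements. Hence $H$ has $q\le\psi$ components $C_1,\dots,C_q$, which we call *clusters*. Every second vertex of a shortest path in $H$ gives an independent set, so such a path has fewer than $2\psi$ edges. Thus two terminals of the same cluster have distance at most $4\psi$ in $G$.

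Fix a terminal $s_i\in C_i$ for each $i$. For nonempty $I\subseteq[q]$, let $\tau(I)$ be the cost of an optimum Steiner tree for $\{s_i:i\in I\}$ in $G$. The function $\tau$ is monotone. All its values, with corresponding trees, can be computed in time $2^{O(q)}n^{O(1)}$ by [DW71]. For nonempty $A\subseteq S$, let $I(A)=\{i:A\cap C_i\neq\emptyset\}$ and define the *load*
$$\lambda(A):=|A|+\tau(I(A)).$$

**Lemma 4.1.** *Let $A\subseteq S$ be nonempty.*

*(a) Every tree containing $A$ has cost at least $\lambda(A)-8\psi^2$.*

*(b) Given the tree for $\tau(I(A))$, one can compute in polynomial time a tree containing $A$ of cost at most $\lambda(A)+\log_b|A|+5\psi^2$.*

*Proof.* (a) Let $T$ be a tree containing $A$. As $\lambda$ is monotone, we may assume that $A$ is the set of all terminals of $T$. Let $Z$ be the set of its non-terminals, so $c(T)=|A|+|Z|-1$. Write $I=I(A)$.

For each $i\in I$, identify the vertices of $A\cap C_i$ into one marked node. Take a spanning tree of the resulting connected graph and repeatedly delete unmarked leaves. The remaining tree has at most $|Z|+|I|-1$ edges. By Lemma 2.3, it has at most $2|I|-2$ edge ends at marked nodes.

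Regard its edges as edges of $G$ again. Each of these ends is a terminal of some cluster $C_i$, and we join it to $s_i$ by a path of length at most $4\psi$. This connects all $s_i$ with $i\in I$. Hence $\tau(I)\le|Z|+|I|-1+8\psi(|I|-1)$, and
$$\lambda(A)\le c(T)+|I|+8\psi(|I|-1)\le c(T)+8\psi^2 .$$

(b) Let $D=\mathrm{Greedy}(A,1)$. By Lemma 2.2, a spanning forest of $G[A\cup D]$ has at most $\psi$ components and at most $|A|+\log_b|A|+\psi$ edges. Join each component to some $s_i$ with $i\in I(A)$ by a path of length at most $4\psi$. Add the tree for $\tau(I(A))$, and take a spanning tree of the union. ∎

The maximum load can be minimized exactly. The proof uses the familiar fact that a transportation problem has a solution with acyclic support, as in [LST90].

**Lemma 4.2.** *Given an integer $B\geq1$, one can find in time $2^{O(\psi^2)}n^{O(1)}$ a partition of $S$ into at most $k$ parts of load at most $B$, if there is one.*

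*Proof.* Among all such partitions $A_1,A_2,\dots$, take one with the fewest nonempty intersections $A_j\cap C_i$. Regard these intersections as the edges of a bipartite graph between parts and clusters.

Suppose this graph has a cycle. Along the cycle, alternately increase and decrease the numbers $|A_j\cap C_i|$ by the same amount, until one of them is zero. The totals for all parts and all clusters are unchanged, so the new numbers describe a partition of $S$. No set $I(A_j)$ has grown, so no load has grown. This contradicts our choice.

Hence the graph is a forest. Call a part *mixed* if it meets at least two clusters. If $m$ parts are mixed, they span at least $2m$ edges with the clusters. So $2m\le m+q-1$, that is, $m\le q-1$. The mixed parts thus contain at most $(q-1)B$ terminals.

The load of a part inside one cluster equals its size. So the terminals of $C_i$ outside the mixed parts can be regrouped into the least possible number $k_i\ge0$ of parts of size at most $B$. Then
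$$\lceil|C_i|/B\rceil-q<k_i\le\lceil|C_i|/B\rceil .$$

We enumerate the sets $I(A_j)$ of the mixed parts and the numbers $k_i$. There are $2^{O(q^2)}$ choices. Each choice gives a list of index sets, in which $\{i\}$ occurs $k_i$ times. Discard the choice if the list has more than $k$ entries or an entry $I$ with $\tau(I)>B$. Otherwise, use a maximum flow computation to test whether all terminals can be assigned to entries, where an entry $I$ takes at most $B-\tau(I)$ terminals from $\bigcup_{i\in I}C_i$. The correct choice passes this test. By monotonicity of $\tau$, every assignment found gives parts of load at most $B$. ∎

> **Algorithm Additive-Tree-Cover**
> Input: an $\epsilon$-dense instance $(G,S,k)$
>
> Compute the clusters and the values $\tau(I)$
> Find the least $B\le2n$ for which Lemma 4.2 gives a partition
> **Return** the trees that Lemma 4.1(b) builds for the parts

**Analysis.** The partition with one part shows that $B$ exists. Assign each terminal to one tree of an optimum cover that contains it. By Lemma 4.1(a), this shows $B\le OPT+8\psi^2$. Every returned tree costs at most $B+\log_bB+5\psi^2$. Finally, $\log_bB\le\log_b(OPT+1)+\psi\ln(8\psi^2)$. This gives the following result.

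**Theorem 4.1.** *For every $k$, Algorithm Additive-Tree-Cover computes in time $2^{O(1/\epsilon^2)}n^{O(1)}$ a solution of the non-disjoint $\epsilon$-Dense k-Tree Cover Problem of cost at most*
$$OPT+\log_b(OPT+1)+O(1/\epsilon^2).$$

As $OPT\ge|S|/k-1$, the ratio is at most $1+\delta$ whenever $|S|/k$ exceeds a constant depending on $\epsilon$ and $\delta$. On a class of instances with $k\in o(|S|)$, the remaining instances have a bounded number of terminals. They can be solved exactly by trying all partitions of $S$ and using [DW71]. So we have a PTAS for all $k\in o(|S|)$.

Unless FPT = W[2], the factor 1 in front of the logarithm cannot be lowered to a smaller constant. For $k=1$ the problem is the Steiner Tree Problem, and the instances in Theorem 3.2 then satisfy $OPT+1\le2|S|$.

### 4.2 Disjoint Version

Here each non-terminal may be used only once. Let
$$g=\lceil2\psi\rceil,\qquad\rho=|S|/k,\qquad u=\lceil|S|/(k-g^2)\rceil,$$
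where we assume $k\ge2g^2$. Then $u\le(1+2g^2/k)\rho+1\le3\rho$. Below, Greedy is always run on the non-terminals that have not been used so far.

> **Algorithm Disjoint-Tree-Cover**
>
> Phase 1: **While** at least $gu$ terminals are uncovered
> &emsp; take a set $A$ of $gu$ uncovered terminals, and let $D:=\mathrm{Greedy}(A,1)$
> &emsp; take a spanning tree of a component of $G[A\cup D]$ with the most terminals
> &emsp; delete leaves until exactly $u$ terminals remain, and output the tree
> Phase 2: Split the uncovered terminals into at most $g$ groups of size at most $u$
> &emsp; **For** each group $A$ in turn
> &emsp;&emsp; let $D:=\mathrm{Greedy}(A,1)$, and output a spanning forest of $G[A\cup D]$

**Analysis.** Put $d=2\psi\ln(gu)+2\psi+1$ and assume $kd\le\epsilon|W|/2$. As long as at most $\epsilon|W|/2$ non-terminals have been used, the instance on the unused ones is $(\epsilon/2)$-dense. By Lemma 2.2, a call of Greedy then uses at most $d$ non-terminals and leaves at most $g$ components. In Phase 1, one of these components contains at least $u$ terminals.

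Phase 1 outputs at most $|S|/u\le k-g^2$ trees, one for each call. Phase 2 makes at most $g$ calls and outputs at most $g^2$ trees. So there are at most $k$ calls, and by induction the density condition holds for each of them. We obtain at most $k$ disjoint trees covering $S$. Each has cost at most
$$u+d-1\le(1+2g^2/k)\rho+d .$$
Since $\rho\le OPT+1$, and $d$ is at most $\ln(2\rho)$ times a constant depending on $\epsilon$, we conclude:

**Theorem 4.2.** *For every $\epsilon$ there is a constant $K$ with the following property. If $k\ge K$ and $|W|\ge Kk\ln(2|S|/k)$, then a solution of the disjoint $\epsilon$-Dense k-Tree Cover Problem of cost at most*
$$(1+K/k)\,OPT+K\ln(OPT+2)$$
*can be computed in polynomial time. In particular, the ratio is $1+o(1)$ if $k\in\omega(1)\cap o(|S|)$ and $|W|\in\Omega(|S|)$.*

### 4.3 Linearly Many Trees

The condition $k\in o(|S|)$ cannot be removed from either version. Dyer and Frieze [DF85] proved that, for each fixed $\ell\ge3$, it is NP-complete to decide whether the vertex set of a graph can be partitioned into connected parts of exactly $\ell$ vertices.

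Take such a graph with $k\ell$ vertices and declare all its vertices to be terminals. Add $k\ell$ non-terminals, each adjacent to all terminals. The instance is $\epsilon$-dense for every $\epsilon$. If $k$ trees of cost at most $\ell-1$ cover $S$, then by counting they are disjoint and each consists of exactly $\ell$ terminals. So $OPT\le\ell-1$ exactly if the partition exists.

**Theorem 4.3.** *For every $\epsilon$ and every fixed $\ell\ge3$, both versions of the $\epsilon$-Dense k-Tree Cover Problem with $k=|S|/\ell$ and $|W|=|S|$ are NP-hard to approximate within any ratio below $\ell/(\ell-1)$.*

## 5 Remarks

The constants in Theorem 2.1 do not depend on $\epsilon$. So the exact algorithm remains quasi-polynomial for $1/\epsilon=\mathrm{polylog}(n)$. For Steiner trees in this range, [CKSV10, Corollary 5.2] gives a quasi-polynomial time approximation scheme. For $k=1$ and constant $\delta$, the running time of [CKSV10] is better than that of Corollary 2.1(3). Our gain is for small $\delta$.

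We leave open whether the disjoint version has a PTAS for bounded $k\ge2$. Also, the instances in Theorem 4.3 have edges between terminals, and we do not know whether the non-disjoint version has a PTAS for all $k$ when $S$ is an independent set.

## References

[CKSV10] J. Cardinal, M. Karpinski, R. Schmied and C. Viehmann, *Approximating Subdense Instances of Covering Problems*, arXiv:1011.0078, 2010.

[DF85] M. Dyer and A. Frieze, *On the Complexity of Partitioning Graphs into Connected Subgraphs*, Discrete Appl. Math. 10, pp. 139-153, 1985.

[DW71] S. Dreyfus and R. Wagner, *The Steiner Problem in Graphs*, Networks 1, pp. 195-207, 1971.

[EGKRS04] G. Even, N. Garg, J. Könemann, R. Ravi and A. Sinha, *Min-Max Tree Covers of Graphs*, Oper. Res. Lett. 32, pp. 309-315, 2004.

[H07] M. Hauptmann, *On the Approximability of Dense Steiner Tree Problems*, Proc. 10th ICTCS, pp. 15-26, 2007.

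[H13] M. Hauptmann, *On the Approximability of Dense Steiner Problems*, J. Discrete Algorithms 21, pp. 41-51, 2013.

[HKSV08] M. Hauptmann, S. Kühl, R. Schmied and C. Viehmann, *Polynomial Time Approximation Schemes for Dense and Geometric k-Restricted Forest Problems*, CS-Report 85288, University of Bonn, 2008.

[HY26] M. Hajiaghayi and C. Yun, *Tight Approximation Bounds for Group Steiner Tree and Directed Steiner Tree*, arXiv:2612.22610, 2026.

[KLMM20] M. Karpinski, M. Lewandowski, S. M. Meesum and M. Mnich, *Dense Steiner Problems: Approximation Algorithms and Inapproximability*, arXiv:2004.14102, 2020.

[KZ98] M. Karpinski and A. Zelikovsky, *Approximating Dense Cases of Covering Problems*, DIMACS Series in Disc. Math. and Theor. Comp. Sci. 40, pp. 169-178, 1998.

[L75] L. Lovász, *On the Ratio of Optimal Integral and Fractional Covers*, Discrete Math. 13, pp. 383-390, 1975.

[LRSW22] B. Lin, X. Ren, Y. Sun and X. Wang, *Constant Approximating Parameterized k-SetCover is W[2]-hard*, arXiv:2202.04377, 2022; also in Proc. SODA 2023.

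[LST90] J. K. Lenstra, D. Shmoys and É. Tardos, *Approximation Algorithms for Scheduling Unrelated Parallel Machines*, Math. Programming 46, pp. 259-271, 1990.

[MV88] N. Megiddo and U. Vishkin, *On Finding a Minimum Dominating Set in a Tournament*, Theoret. Comput. Sci. 61, pp. 307-316, 1988.

[PW10] M. Pătraşcu and R. Williams, *On the Possibility of Faster SAT Algorithms*, Proc. 21st SODA, pp. 1065-1075, 2010.

[R94] R. Ravi, *A Primal-Dual Approximation Algorithm for the Steiner Forest Problem*, Inf. Process. Lett. 50, pp. 185-190, 1994.

[SH90] R. Stearns and H. Hunt III, *Power Indices and Easier Hard Problems*, Math. Systems Theory 23, pp. 209-225, 1990.
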